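\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pooled Geometric Policy Iteration for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric policy iteration (GPI), due to Wu and De Loera, solves a discounted Markov decision process with $n$ states, $m$ state-action pairs and horizon $H=1/(1-\gamma)$ in $\cO(mH\log 2H)$ iterations. We give deterministic variants whose iteration counts are polylogarithmic in $m$ and in $H$. First, we equip GPI with a pool of policies that use the actions evenly. This lowers the bound to $\cO(n\log(2m/n)\,H\log 2H)$ and preserves monotonicity of the values. Without the pool, GPI can need $\Omega(m)$ iterations on three states. Second, we guide the pool by an ellipsoid that is updated throughout the run and never rebuilt. The resulting algorithm finds an exactly optimal policy in $\cO(n\log^2(2m)\log(2nH))$ iterations of $\cO(mn\log 2mH)$ arithmetic operations each. Up to logarithmic factors in $m$ and $H$, its total cost is $mn^2$. This improves polynomially on the deterministic bounds of Graur, Sidford and Tu, and also on their randomized bounds when $m=\cO(n)$.
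\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Computing an optimal policy of a discounted Markov decision process (MDP) is the basic planning problem of reinforcement learning. In this paper we ask how many iterations are needed to solve it exactly. We seek bounds that depend only on the number of states $n$, the number of state-action pairs $m$, and the horizon $H=1/(1-\gamma)$.

Ye~\cite{ye2011} proved the first polynomial bound of this kind for Howard's policy iteration~\cite{howard}. Hansen, Miltersen and Zwick~\cite{hmz} sharpened it, and Scherrer~\cite{scherrer} brought it down to $\cO(mH\log 2H)$. Wu and De Loera~\cite{wu} then used the geometry of the value function to design \textbf{geometric policy iteration} (GPI). It visits the states in turn, selects the action with the largest true value, and re-evaluates the policy by a rank-one update. Their main theorem is that GPI also needs $\cO(mH\log 2H)$ iterations. (They write $|\actions|$ for the first factor. Their proof eliminates one state-action pair at a time, so this factor is our $m$.)

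The two factors of the bound have separate origins. About $H\log H$ iterations are needed to approach the optimal value closely enough to rule out an action, and this may have to be repeated $m$ times. We reduce both factors.

Our first contribution concerns the number of repetitions. We maintain a \textbf{pool} of $\lceil m/n\rceil$ policies that use the surviving actions evenly. Approaching the optimal value somewhat more closely than all of them rules out an action of \emph{every} pool policy. A counting argument shows that this can happen at most $n(1+\ln(m/n))$ times (Theorem~\ref{thm:pool}). As a result, GPI with a pool terminates in
\[
\cO\Big(\frac{n\log(2m/n)}{1-\gamma}\log\frac{2}{1-\gamma}\Big)
\]
iterations (Theorem~\ref{thm:sweeps}). With $k$ actions per state, the factor $k$ in the bound of~\cite{wu} becomes $\log 2k$. Some change to the algorithm is necessary for this (Proposition~\ref{prop:lower}).

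Our second contribution concerns the horizon. We replace the greedy sweeps by steps that move and reshape an ellipsoid in the cone over the feasible region of the MDP linear program. The pool policies still change by single-state switches with rank-one re-evaluation. The ellipsoid is carried from one repetition to the next, so a single potential function pays for the whole run. Our main result (Theorem~\ref{thm:main}) is that this deterministic algorithm terminates in
\[
\cO\Big(n\,\log\frac{2m}{n}\,\log (2m)\,\log\frac{2n}{1-\gamma}\Big)
\]
iterations. Each iteration costs as much as $\cO(\log 2mH)$ applications of the Bellman operator to a dense model.

\subsection{Related Work}

The closest work is that of Graur, Sidford and Tu~\cite{gst}, who reduce exact solution to approximate solution and action elimination. They need $\cO(m)$ approximate solves deterministically, and $\tO(n)$ in expectation when each round starts from a random policy. Our elimination test is essentially theirs, and it descends from~\cite{macqueen,ye2005,ye2011,scherrer}. Theorem~\ref{thm:pool} derandomizes their $\tO(n)$ bound. Theorem~\ref{thm:main} goes further by sharing work between the solves, so that an average solve takes only polylogarithmically many passes over the model.

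\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Method & Arithmetic operations & Type\\
\midrule
Interior point method~\cite{ye2005} & $\tO(m^4\ell)$ & deterministic\\
Howard's policy iteration~\cite{scherrer} & $\cO((mn+n^{\omega})\,mH\ell)$ & deterministic\\
GPI~\cite{wu} & $\cO((mn+n^3)\,mH\ell)$ & deterministic\\
Graur, Sidford and Tu~\cite{gst} & $\cO(mn^{\omega}+m^2nH\ell)$ & deterministic\\
 & $\tO(m^{\omega+1}\ell)$ & deterministic\\
 & $\tO(\min\{mn^2+n^{3.5},\,m^{\omega}n\}\,\ell)$ & randomized\\
 & $\tO(n^{\omega+1}+(mn^2+mn^{1.5}H)\,\ell^{\cO(1)})$ & randomized\\
\midrule
Theorem~\ref{thm:sweeps} & $\tO((mn+n^3)\,nH\ell)$ & deterministic\\
Theorem~\ref{thm:main} & $\tO(mn^2\ell^2)$ & deterministic\\
\bottomrule
\end{tabular}
\caption{Exact solution of discounted MDPs. Here $\ell=\log 2H$, $\tO$ hides powers of $\log m$, and $\omega\approx2.372$ is the current matrix multiplication exponent.}
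\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares operation counts. For $m=\cO(n)$, our exponent of $n$ is $3$, whereas the best earlier one, deterministic or randomized, is $\omega+1\approx3.372$. We pay one more factor of $\log 2H$ than the interior point bounds do. The recent strongly polynomial algorithms for linear programming~\cite{openai,splp} do not depend on $\gamma$ at all, but the exponent in~\cite{splp} is $50$. Their bounds are smaller than ours only when $\log H$ exceeds a high power of the dimension. Howard's rule itself can take exponentially many iterations, even on deterministic MDPs~\cite{zhongye}.

A second line of work supplies our tools. Combining several policies state by state is the policy switching of Chang, Givan and Chong~\cite{cgc}; see also Chang's policy set iteration~\cite{chang}. Our potential combines that of Karmarkar~\cite{karmarkar} with a relaxed volume of an inscribed ellipsoid. The latter is a form of the Lewis weight barrier of Lee and Sidford~\cite{ls}, with antecedents in~\cite{tke,vaidya}. We raise a lower bound on the objective in the spirit of Todd and Burrell~\cite{tb}. Rank-one improvement of an ellipsoid appears in Khachiyan's rounding method~\cite{khachiyan}. The idea of a linear solver that either makes progress or improves its preconditioner appears in Dunagan and Harvey~\cite{dh}. We prove everything we need about these tools.

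%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

Let $\states$ be a set of $n$ states. Each state $s$ has its own nonempty set of actions $\actions_s$, and the disjoint union $\actions$ of these sets has $m$ elements. An action $a$ has a reward $r_a\in\reals$ and a probability vector $P_a\in\reals^n$ over next states. The discount factor is $\gamma\in[0,1)$. We put
\[
H=\frac1{1-\gamma},\qquad L=1+\ln\frac mn ,
\]
and note that $nL\le m$. As in~\cite{wu,gst}, cost is measured in arithmetic operations and comparisons on real numbers. Inequalities between vectors are entrywise.

A policy $\pi$ selects an action $\pi(s)\in\actions_s$ in each state. With $P^\pi$ its transition matrix and $r^\pi$ its reward vector, its value is
\[
V^\pi=\bQ^\pi r^\pi,\qquad \bQ^\pi=(I-\gamma P^\pi)^{-1}=\sum_{k\ge0}(\gamma P^\pi)^k .
\]
The matrix $\bQ^\pi$ is nonnegative, its diagonal entries are at least $1$, and its rows sum to $H$. The \textbf{Bellman operator} $(\mathcal TV)(s)=\max_{a\in\actions_s}(r_a+\gamma P_a^\top V)$ is monotone and is a $\gamma$-contraction in the maximum norm. Its fixed point $V^*$ is the value of an optimal policy $\pi^*$, and $V^\pi\le V^*$ for every $\pi$~\cite{puterman}.

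A \textbf{switch} changes a policy in one state. It changes one row of $I-\gamma P^\pi$, so the Sherman--Morrison formula updates $\bQ^\pi$ and $V^\pi$ in $\cO(n^2)$ operations. An iteration of GPI, which we call a \textbf{sweep}, visits every state once. At state $s$ it moves to a policy $\mu$ that maximizes $V^\mu(s)$ among those agreeing with the current policy outside $s$. Each candidate can be evaluated in $\cO(n)$ operations~\cite{wu}, so a sweep costs $\cO(mn+n^3)$.

\subsection{Geometry of the Bellman Inequalities}

Let $\one$ be the all-ones vector and $\one_s$ the unit vector of state $s$. For $a\in\actions_s$ define
\[
u_a=\one_s-\gamma P_a,\qquad \sigma_a(V)=u_a^\top V-r_a .
\]
We call $\sigma_a(V)$ the \textbf{slack} of $a$ at $V$, and $g_a=\sigma_a(V^*)\ge0$ the \textbf{gap} of $a$. The actions of $\pi^*$ have gap $0$. The hyperplanes $\sigma_a=0$ form the arrangement studied in~\cite{wu}, and the inequalities $\sigma_a\ge0$ define the feasible region of the MDP linear program. We will use $\norm{u_a}_2\le\norm{u_a}_1\le2$ and $u_a^\top\one=1/H$. If $\sigma^\pi(V)$ denotes the vector with entries $\sigma_{\pi(s)}(V)$, then $\sigma^\pi(V)=(I-\gamma P^\pi)V-r^\pi$, and so
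\begin{equation}
V-V^\pi=\bQ^\pi\sigma^\pi(V). \label{eq:difference}
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\sigma_a(V)\ge0$ for all $a$, then $V\ge V^*$.
\item[(b)] If $W\le V^*$ and $\beta=\max_a(-\sigma_a(W))$, then $0\le\beta\le\norm{V^*-W}_\infty\le H\beta$.
\item[(c)] Every policy $\pi$ uses an action with gap at least $\norm{V^*-V^\pi}_\infty/H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Eq.~\eqref{eq:difference} with $\pi=\pi^*$, and part (c) follows from it with $V=V^*$. For (b), all slacks at $W+H\beta\one$ are nonnegative, so $0\le V^*-W\le H\beta\one$ by (a). Moreover, for $a\in\actions_s$ we have $-\sigma_a(W)=u_a^\top(V^*-W)-g_a\le(V^*-W)(s)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Elimination of Actions by a Policy Pool}

We first show that GPI can be led through the actions one at a time. The factor $m$ in its bound therefore cannot be removed by a better analysis.

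\begin{proposition}\label{prop:lower}
For every $\gamma\in(0,1)$ and $m\ge4$ there are an MDP with three states and $m$ actions, and an initial policy, for which GPI needs at least $(m-3)/2$ sweeps, in whatever order it visits the states.
\end{proposition}

\begin{proof}
Let $N=m-2$ and $\eta=\gamma(1-\gamma)/(2N)$. There are states $s_0$ and $s_1$, and an absorbing state with a single action of reward $0$. For $0\le j\le N$, action $j$ belongs to $s_{j\bmod 2}$ and has reward $-\eta^j$. It leads to the other non-absorbing state with probability $j/N$, and otherwise to the absorbing state. Put $q_j=\gamma j/N$.

Suppose one state plays $j<N$. If the other state plays $i$, its value is $-x_i$, where
\[
x_i=\frac{\eta^i+q_i\eta^j}{1-q_iq_j}.
\]
For $i\le j-1$ we have $x_{j+1}\le2\eta^j/(1-\gamma)<\eta^{j-1}\le x_i$. For $i\ge j+3$ we have $q_i>q_{j+1}+\eta$, so $x_i$ has a larger numerator than $x_{j+1}$ and a denominator that is no larger. Hence $j+1$ is the unique best reply to $j$. Starting from the actions $\{0,1\}$, GPI visits $\{1,2\},\{2,3\},\dots,\{N-1,N\}$, and no policy before the last is optimal. This takes $m-3$ switches, and a sweep makes at most two.
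\end{proof}

To avoid this behavior we keep many actions under evaluation at once. Each action is either \emph{live} or \emph{eliminated}.

\begin{definition}[Balanced pool]
A \emph{pool} is a list of $K=\lceil m/n\rceil$ policies $\pi_1,\dots,\pi_K$ that use only live actions. The \emph{load} of an action is the number of indices $j$ for which $\pi_j$ uses it. The pool is \emph{balanced} if, in each state, the loads of the live actions differ by at most one.
\end{definition}

Assigning the actions of each state cyclically to the $K$ policies gives a balanced pool. Algorithm~\ref{alg:pool} maintains such a pool, a policy $\pi$, and a vector $W$ that records the best value seen in each state. It calls a procedure \textsc{Refine}, which must return an approximation of $V^*$. The procedure may also replace $(\pi,W)$ by $(\mu,V^\mu)$ for a policy $\mu$ with $V^\mu\ge W$. A pass through the loop that calls \textsc{Refine} is a \textbf{phase}.

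\begin{algorithm}[ht]
\caption{Pooled Geometric Policy Iteration}\label{alg:pool}
\begin{algorithmic}[1]
\State make all actions live, build a balanced pool, and compute every $\bQ^{\pi_j}$ and $V^{\pi_j}$
\State choose any policy $\pi$ and set $W=V^\pi$
\Loop
  \For{$j=1,\dots,K$}\label{line:merge}
    \State in every state $s$ with $V^{\pi_j}(s)>W(s)$, set $W(s)=V^{\pi_j}(s)$ and $\pi(s)=\pi_j(s)$
  \EndFor
  \State $\beta=\max_a(-\sigma_a(W))$ and $\eps=\beta/(5H)$
  \If{$\beta=0$} \Return $\pi$ \EndIf
  \State call \textsc{Refine} to obtain $V$ with $\norm{V-V^*}_\infty\le\eps$
  \For{each live action $a$ with $\sigma_a(V)>2\eps$, one at a time}
    \State eliminate $a$
    \For{each pool policy $\pi_j$ that uses $a$, one at a time}
      \State switch $\pi_j$ to a live action of least load in that state; update $\bQ^{\pi_j}$ and $V^{\pi_j}$
    \EndFor
  \EndFor
\EndLoop
\end{algorithmic}
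\end{algorithm}

\begin{theorem}\label{thm:pool}
In Algorithm~\ref{alg:pool}, $W\le V^\pi$ holds whenever $\beta$ is computed, and at most $nL$ phases are completed. If every call to \textsc{Refine} terminates, the algorithm returns an optimal policy. Outside \textsc{Refine} it makes $\cO(mL)$ pool switches and $\cO(mn^2L)$ operations.
\end{theorem}

\begin{proof}
We first check that $\sigma^\pi(W)\le0$ is an invariant. It holds whenever $W=V^\pi$. One round of the loop in line~\ref{line:merge} replaces $W$ by $W'=\max(W,V^{\pi_j})$. In each state $s$, the resulting action $a=\pi(s)$ satisfies $\sigma_a(U)\le0$ for some $U\in\{W,V^{\pi_j}\}$ with $U(s)=W'(s)$. Since $U\le W'$, we get $\sigma_a(W')\le\sigma_a(U)\le0$. By Eq.~\eqref{eq:difference}, the invariant gives $W\le V^\pi\le V^*$. If $\beta=0$, then $W=V^*$ by Lemma~\ref{lem:basic}(b), so $\pi$ is optimal.

In a phase we have $|\sigma_a(V)-g_a|\le2\eps$ for all $a$. An action of gap $0$ is therefore never eliminated, and each state keeps a live action. When \textsc{Refine} is called, every pool policy satisfies $V^{\pi_j}\le W$. Lemma~\ref{lem:basic}(b) gives $\norm{V^*-V^{\pi_j}}_\infty\ge\beta$. By Lemma~\ref{lem:basic}(c), $\pi_j$ uses an action of gap at least $\beta/H=5\eps$, and this action is eliminated. Thus every completed phase makes at least $K$ pool switches.

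We now count the switches of the entire run. Handing the load of an eliminated action, one unit at a time, to actions of least load restores balance. An action that is eliminated while its state has $k$ live actions therefore has load at most $\lceil K/k\rceil$. By concavity of the logarithm, the number of switches is at most
\[
\sum_{s}\sum_{k=2}^{|\actions_s|}\Big\lceil\frac Kk\Big\rceil
\le m+K\sum_s\ln|\actions_s|
\le m+Kn\ln\frac mn\le KnL .
\]
Hence at most $nL$ phases are completed.

Since $K\le2m/n$, initialization costs $\cO(Kn^3)=\cO(mn^2)$, and there are at most $2mL$ switches of cost $\cO(n^2)$ each. An action of least load is found at the head of a list sorted by load, and is moved to the tail when its load grows. The remaining work is $\cO(mn)$ per pass through the loop.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Method of Pooled Geometric Policy Iteration}

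We give two implementations of \textsc{Refine}. Both work with the full action set, so elimination affects only the pool.

\subsection{Refinement by Sweeps}

The first implementation evaluates $\pi$ and runs $\lceil H\ln(5H^2)\rceil$ sweeps of GPI from it. If $\mu$ is the final policy, it sets $(\pi,W)=(\mu,V^\mu)$ and returns $V^\mu$. We need the monotonicity and contraction properties that underlie the analysis in~\cite{wu}.

\begin{lemma}\label{lem:sweep}
No switch of GPI decreases the value of any state. A sweep that starts with value $U$ ends with a value at least $\mathcal TU$.
\end{lemma}

\begin{proof}
Let $\pi$ be the current policy when $s$ is visited, and let $\mu$ be obtained by switching to $a\in\actions_s$. Eq.~\eqref{eq:difference} gives $V^\mu-V^\pi=-\sigma_a(V^\pi)\,\bQ^\mu\one_s$. The action selected by GPI has $V^\mu(s)\ge V^\pi(s)$. Hence $\sigma_a(V^\pi)\le0$ for this action, and $V^\mu\ge V^\pi$.

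An action that attains the maximum in $(\mathcal TV^\pi)(s)$ has $-\sigma_a(V^\pi)=(\mathcal TV^\pi-V^\pi)(s)\ge0$. As $\bQ^\mu(s,s)\ge1$, it yields $V^\mu(s)\ge(\mathcal TV^\pi)(s)\ge(\mathcal TU)(s)$. The selected action does at least as well, and later switches preserve the inequality.
\end{proof}

\begin{theorem}\label{thm:sweeps}
With refinement by sweeps, Algorithm~\ref{alg:pool} finds an optimal policy in at most
\[
n\Big(1+\ln\frac mn\Big)\big\lceil H\ln(5H^2)\big\rceil
\]
sweeps. The values of the policies visited by the sweeps are non-decreasing over the entire run. All other work takes $\cO(nL(mn+n^3))$ operations, the cost of $\cO(nL)$ further sweeps.
\end{theorem}

\begin{proof}
A call starts with $\norm{V^*-V^\pi}_\infty\le\norm{V^*-W}_\infty\le H\beta$. By Lemma~\ref{lem:sweep}, each sweep multiplies this error by at most $\gamma\le e^{-1/H}$. The final error is at most $H\beta/(5H^2)=\eps$, and $V^\mu\ge V^\pi\ge W$. Theorem~\ref{thm:pool} therefore applies. It gives the number of sweeps and, with one policy evaluation per phase, the remaining cost. Finally, $W$ never decreases, so each call starts from a value at least as large as the one with which the previous call ended.
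\end{proof}

\subsection{Refinement by Ellipsoid Steps}

The second implementation works in the cone over the feasible region. For $V\in\reals^n$ write $\widehat V=(V,1)\in\reals^{n+1}$. Let the index $i$ range over $\actions\cup\{0\}$, and put
\[
b_a=(u_a,-r_a),\qquad b_0=(0,\dots,0,1),\qquad
\mathcal C=\{y\in\reals^{n+1}: b_i^\top y>0\text{ for all }i\}.
\]
The points of $\mathcal C$ are the vectors $y=t\widehat V$ for which $t>0$ and all slacks at $V$ are positive. Let $\lambda^*=\one^\top V^*$. We fix the parameters
\[
\nu=2n+3,\quad p=\lceil\log_2(m+1)\rceil+17,\quad
\delta=\frac1{20000\,p},\quad \theta_0=\frac{\delta}{8\nu},\quad \zeta=\frac{\theta_0}{40nH}.
\]
The choice of $p$ ensures that
\begin{equation}
(m+1)2^{-p}\le2^{-17}\le p\delta/4. \label{eq:tail}
\end{equation}

\begin{definition}[Configuration]
A \emph{configuration} is a triple $(y,M,\lambda)$, where $y=t\widehat V\in\mathcal C$, $M$ is a symmetric positive definite matrix of order $n+1$, and $\lambda\le\lambda^*$. We associate with it
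\[
c=(\one,-\lambda),\quad \Gamma=\frac{c^\top y}{t}=\one^\top V-\lambda,\quad
\bar b_i=\frac{b_i}{b_i^\top y},\quad h_i=\bar b_i^\top M\bar b_i,\quad R=\frac1p\sum_ih_i^p,
\]
and the two potentials
\[
\Phi=\nu\ln(c^\top y)-\ln t-\ln\det M+R,\qquad \Psi=\Phi-3\ln\Gamma .
\]
\end{definition}

By Lemma~\ref{lem:basic}(a) we have $V\ge V^*$, and $V\ne V^*$ because all slacks at $V$ are positive. Therefore
\begin{equation}
0<\norm{V-V^*}_1\le\Gamma . \label{eq:error}
\end{equation}
In particular, $c^\top y>0$ throughout $\mathcal C$, and the potentials are well defined.

The matrix $M$ describes the ellipsoid $\{y+M^{1/2}x:\norm x_2\le1\}$, which crosses the $i$th hyperplane exactly when $h_i>1$. Thus $\Phi$ rewards a small error bound and a large ellipsoid, and it penalizes crossings. Replacing $(y,M)$ by $(y/t,M/t^2)$ changes none of $\Gamma$, $h_i$, $\Phi$ and $\Psi$, since $\nu-1=2(n+1)$. We apply this normalization after every update, so \emph{each update starts from $t=1$}. Besides moving $y$ and raising $\lambda$, we use the following two operations.

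\paragraph{Mixing.}
Suppose all slacks at $Y\in\reals^n$ are at least $\rho>0$. Define
\[
E(Y,\rho)=\frac14\widehat Y\widehat Y^\top+\frac{\rho^2}{16}\begin{pmatrix}I_n&0\\0&0\end{pmatrix}.
\]
This matrix is positive definite. The bound $\norm{u_a}_2\le2$ and a Schur complement on the last coordinate give
\begin{equation}
b_i^\top E(Y,\rho)\,b_i\le\tfrac12(b_i^\top\widehat Y)^2\ \text{ for all }i,
\qquad \det E(Y,\rho)=\tfrac14(\rho/4)^{2n}. \label{eq:seed}
\end{equation}
For $\theta>0$, the operation $\textsc{Mix}(Y,\rho,\theta)$ replaces $(y,M)$ by $(y+\theta\widehat Y,\,M+\theta^2E(Y,\rho))$. Here and below, primes denote quantities after an update. By Eqs.~\eqref{eq:seed} and~\eqref{eq:tail}, mixing satisfies
\begin{equation}
h_i'\le\frac{h_i\,(b_i^\top y)^2+\frac12(\theta\, b_i^\top\widehat Y)^2}{(b_i^\top y+\theta\, b_i^\top\widehat Y)^2}\le\max\{h_i,\tfrac12\},
\qquad R'\le R+\frac\delta4. \label{eq:mix}
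\end{equation}

\paragraph{Testing a direction.}
Write $\ip ef=e^\top Mf$. A norm without subscript is $\norm e=\ip ee^{1/2}$, so that $h_i=\norm{\bar b_i}^2$. For $e\ne0$, the operation $\textsc{Test}(e)$ computes
\[
\kappa(e)=\sum_ih_i^{p-1}\frac{\ip{\bar b_i}e^2}{\norm e^2}.
\]
If $\frac12<\kappa(e)<2$, the test \emph{passes} and nothing changes. Otherwise it \emph{fails}, and we reshape the ellipsoid by
\begin{equation}
M'=M+\alpha\,\frac{Mee^\top M}{\norm e^2},\qquad
\alpha=\begin{cases}-1/(4p)&\text{if }\kappa(e)\ge2,\\ +1/(4p)&\text{if }\kappa(e)\le\frac12.\end{cases}
\label{eq:reshape}
\end{equation}

Algorithm~\ref{alg:step} describes one iteration, which we call an \textbf{ellipsoid step}. It uses the gradient $G$ of $\Phi$ with respect to $y$ at $t=1$, and a linear map $F$:
\[
G=\frac\nu\Gamma\,c-b_0-2\sum_ih_i^p\,\bar b_i,\qquad
Fe=\sum_ih_i^p\ip{\bar b_i}e\,\bar b_i .
\]
The map $F$ is self-adjoint and positive semidefinite with respect to $\ip\cdot\cdot$.

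\begin{algorithm}[ht]
\caption{Ellipsoid step. A failed test applies Eq.~\eqref{eq:reshape} and ends the step.}\label{alg:step}
\begin{algorithmic}[1]
\State $\textsc{Mix}\big(V+\frac\Gamma n\one,\ \frac{\Gamma}{nH},\ \theta_0\big)$; all later lines refer to the resulting configuration\label{line:pad}
\State $\textsc{Test}(\bar b_j)$ for an index $j$ that maximizes $h_j$\label{line:first}
\If{$\norm G\ge1/12$}
  \State $\textsc{Test}(G)$
  \State $y\gets y-2\delta\,MG/\norm G^2$\label{line:move}
\Else
  \State $e\gets G$
  \While{$\norm e>\zeta$}
    \State $\textsc{Test}(e)$; \ $\textsc{Test}(Fe)$; \ $e\gets e-\frac14Fe$
  \EndWhile
  \State $\lambda\gets\lambda+\Gamma/(2\nu)$\label{line:raise}
\EndIf
\end{algorithmic}
\end{algorithm}

We can now define \textsc{Refine}. Given $W\le V^*$ and $\beta>0$ from Algorithm~\ref{alg:pool}, put
\[
Y=W+2H\beta\one,\qquad D=\one^\top(Y-W)=2nH\beta .
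\]
All slacks at $Y$ are at least $\beta$, and $\one^\top W\le\lambda^*$.
\begin{enumerate}
\item In the first call, start from the configuration $(\widehat Y,E(Y,\beta),\one^\top W)$. In a later call, take the configuration left by the previous call and make a \textbf{warm start}: apply $\textsc{Mix}(Y,\beta,\Gamma/(nD))$, then replace $\lambda$ by $\max\{\lambda,\one^\top W\}$.
\item While $\Gamma>\eps$, perform an ellipsoid step. Then return $V$.
\end{enumerate}
By Eq.~\eqref{eq:error}, the returned vector has the required accuracy.

\subsection{Theoretical Guarantees}

We show that every step lowers $\Phi$, that $\Psi$ is bounded below, and that a warm start raises $\Psi$ by at most a constant. We begin with the tests.

\begin{lemma}\label{lem:test}
A failed test produces a configuration with $\Phi'\le\Phi-\delta$. If $\textsc{Test}(e)$ passes and all $h_i\le2$, then
\begin{equation}
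\tfrac18\norm e^2\le\ip{Fe}e\le4\norm e^2. \label{eq:pass}
\end{equation}
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(e)$. After a failed test, $M'$ is positive definite and $\det M'=(1+\alpha)\det M$. Also $h_i'=h_i(1+x_i)$, where $x_i=\alpha\ip{\bar b_i}e^2/(h_i\norm e^2)$. The $x_i$ have a common sign, they satisfy $|x_i|\le|\alpha|$ by Cauchy--Schwarz, and $\sum_ih_i^px_i=\alpha\kappa$. We use the inequalities $(1+x)^p\le1+px+p^2x^2$ for $|px|\le1$ and $-\ln(1+\alpha)\le-\alpha+\alpha^2$ for $|\alpha|\le\frac12$. They give
\[
\Phi'-\Phi\le-\alpha+\alpha^2+\alpha\kappa+p\alpha^2\kappa .
\]
Recall that $|\alpha|=1/(4p)\le1/8$. If $\kappa\ge2$, the right side is at most $|\alpha|(\frac98-\frac34\kappa)$. If $\kappa\le\frac12$, it is at most $|\alpha|(-\frac78+\frac54\kappa)$. In both cases it is at most $-|\alpha|/4\le-\delta$.

Now suppose the test passes. Then $\ip{Fe}e=\sum_ih_i^p\ip{\bar b_i}e^2\le2\kappa\norm e^2\le4\norm e^2$. Index $i$ contributes at most $h_i^p$ to $\kappa$. By Eq.~\eqref{eq:tail}, the indices with $h_i<\frac12$ contribute at most $\frac14$ in total. All other indices have $h_i^p\ge\frac12h_i^{p-1}$. Hence $\ip{Fe}e\ge\frac12(\kappa-\frac14)\norm e^2\ge\frac18\norm e^2$.
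\end{proof}

\begin{lemma}\label{lem:step}
An ellipsoid step applied to a configuration with all $h_i\le3$ performs $\cO(\log 2mH)$ tests. It produces a configuration with
\[
\Phi'\le\Phi-\delta/2,\qquad \Gamma'\ge\Gamma/2,\qquad h_i'\le3\ \text{ for all }i .
\]
\end{lemma}

\begin{proof}
\emph{The mixing in line~\ref{line:pad}.}
Let $Z=V+(\Gamma/n)\one$, $\rho=\Gamma/(nH)$ and $E=E(Z,\rho)$. All slacks at $Z$ exceed $\rho$, and $c^\top\widehat Z=2\Gamma$. Before normalization, mixing multiplies $c^\top y$ by $1+2\theta_0$, multiplies $t$ by $1+\theta_0$, and increases $\det M$. So $\Gamma$ does not decrease. By Eq.~\eqref{eq:mix}, all $h_i$ remain at most $3$, and $\Phi$ grows by at most $2\nu\theta_0+\delta/4=\delta/2$.

After normalization we have $M\succeq\theta_0^2E/4$. Take any $e\in\reals^{n+1}$, and let $\tilde e$ consist of its first $n$ entries. Eq.~\eqref{eq:error} gives $\norm{Z-V^*}_2\le2nH\rho$. By the definition of $E$,
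\[
|e^\top\widehat{V^*}|\le|e^\top\widehat Z|+\norm{\tilde e}_2\norm{Z-V^*}_2
\le(2+8nH)\sqrt{e^\top Ee}\le\frac{20nH}{\theta_0}\norm e .
\]
Consequently,
\begin{equation}
\norm e\le\zeta\quad\Longrightarrow\quad|e^\top\widehat{V^*}|\le\tfrac12. \label{eq:residual}
\end{equation}
From now on, unprimed quantities refer to the configuration after line~\ref{line:pad}. It suffices to show that the rest of the step lowers $\Phi$ by at least $\delta$ and satisfies the other claims.

\emph{Failed tests.}
In line~\ref{line:first} we have $\kappa(\bar b_j)\ge h_j^p$. If $h_j\ge2$, this test fails with $\alpha<0$, and no $h_i$ increases. Otherwise all $h_i<2$, and a failure of any test leaves $h_i'\le2(1+|\alpha|)\le3$. A failed test does not change $\Gamma$, and it lowers $\Phi$ by at least $\delta$ by Lemma~\ref{lem:test}. Beyond line~\ref{line:first} we may assume that all $h_i<2$, so Eq.~\eqref{eq:pass} holds for every direction that passes.

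\emph{The move in line~\ref{line:move}.}
Let $\Delta=-2\delta MG/\norm G^2$ and $x_i=\bar b_i^\top\Delta=-2\delta\ip{\bar b_i}G/\norm G^2$. Since $\norm G\ge1/12$ and $G$ has passed its test,
\[
G^\top\Delta=-2\delta,\qquad |x_i|\le24\sqrt2\,\delta\le\frac1{8p},\qquad
\sum_ih_i^px_i^2=\frac{4\delta^2\ip{FG}G}{\norm G^4}\le2304\,\delta^2 .
\]
The move multiplies $b_i^\top y$ by $1+x_i$. Hence $y+\Delta\in\mathcal C$ and $h_i'=h_i(1+x_i)^{-2}\le2(8/7)^2\le3$. The point $y+4\Delta$ also lies in $\mathcal C$, so $c^\top\Delta>-\Gamma/4$. It follows that $\Gamma'=(\Gamma+c^\top\Delta)/(1+x_0)\ge\Gamma/2$.

For $|x|\le1/(8p)$, Bernoulli's inequality gives $(1+x)^{-2p-2}\le2$. Taylor's theorem then gives
\[
(1+x)^{-2p}\le1-2px+2p(2p+1)x^2\le1-2px+5p^2x^2 .
\]
We combine this with $\ln(\Gamma+c^\top\Delta)\le\ln\Gamma+c^\top\Delta/\Gamma$ and $-\ln(1+x_0)\le-x_0+x_0^2$ to obtain
\[
\Phi'-\Phi\le G^\top\Delta+x_0^2+5p\sum_ih_i^px_i^2
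\le-2\delta+(1152+11520\,p)\delta^2\le-\delta .
\]

\emph{The while loop.}
Let $e_0=G,e_1,\dots$ be the successive values of $e$. If $e_k$ passes its test, then $f=Fe_k$ is nonzero by Eq.~\eqref{eq:pass}. If $f$ passes as well, Cauchy--Schwarz for the form $\ip{F\,\cdot}{\cdot}$ gives
\[
\norm f^4=\ip{Fe_k}f^2\le\ip{Fe_k}{e_k}\ip{Ff}f\le4\ip{Fe_k}{e_k}\norm f^2 .
\]
Thus $\norm f^2\le4\ip{Fe_k}{e_k}$, and
\[
\norm{e_{k+1}}^2=\norm{e_k}^2-\tfrac12\ip{Fe_k}{e_k}+\tfrac1{16}\norm f^2
\le\norm{e_k}^2-\tfrac14\ip{Fe_k}{e_k}\le\tfrac{31}{32}\norm{e_k}^2 .
\]
Therefore $\norm{e_k}\le\frac1{12}(63/64)^k$. The loop ends, through its condition or through a failed test, within $\cO(\log(1/\zeta))=\cO(\log2mH)$ rounds.

\emph{The update in line~\ref{line:raise}.}
Suppose the loop ends with $\norm{e_J}\le\zeta$, and let $v=\frac14\sum_{k<J}e_k$. Then $G=Fv+e_J$ and $\norm v\le4/3$. In particular, $|\ip{\bar b_i}v|\le4\sqrt2/3<2$. Substituting the definitions of $G$ and $F$ yields
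\[
\frac\nu\Gamma\,c=b_0+\sum_ih_i^p\big(2+\ip{\bar b_i}v\big)\bar b_i+e_J ,
\]
and all coefficients in the sum are nonnegative. Take the ordinary scalar product with $\widehat{V^*}$. We have $b_0^\top\widehat{V^*}=1$ and $b_a^\top\widehat{V^*}=g_a\ge0$, so Eq.~\eqref{eq:residual} gives $\nu(\lambda^*-\lambda)/\Gamma\ge\frac12$. The new value $\lambda+\Gamma/(2\nu)$ is therefore at most $\lambda^*$, and the result is a configuration. The $h_i$ are unchanged, $\Gamma'=(1-\frac1{2\nu})\Gamma$, and $\Phi'-\Phi=\nu\ln(1-\frac1{2\nu})\le-\frac12\le-\delta$.
\end{proof}

The next lemma limits the volume of the ellipsoid relative to the error bound $\Gamma$. It holds however small $\Gamma$ is, and it does not involve the rewards.

\begin{lemma}\label{lem:lower}
Every configuration satisfies $\Psi\ge-2n\ln H$.
\end{lemma}

\begin{proof}
At $t=1$ we have
\begin{equation}
\Psi=2n\ln\Gamma-\ln\det M+R. \label{eq:psi}
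\end{equation}
Let $B$ be the square matrix with rows $b_i^\top$ for $i\in I^*=\{\pi^*(s):s\in\states\}\cup\{0\}$. All eigenvalues of $I-\gamma P^{\pi^*}$ have modulus at least $1-\gamma$, so $|\det B|=|\det(I-\gamma P^{\pi^*})|\ge H^{-n}$. For $a=\pi^*(s)$ we have
\[
0<b_a^\top y=u_a^\top(V-V^*)\le(V-V^*)(s)\le\Gamma .
\]
Hadamard's inequality for the positive definite matrix $BMB^\top$ now gives
\[
H^{-2n}\det M\le\prod_{i\in I^*}b_i^\top Mb_i\le\Gamma^{2n}\prod_{i\in I^*}h_i .
\]
Taking logarithms and using $\ln h\le h^p/p$ proves the claim.
\end{proof}

Between two phases the required accuracy can change by an arbitrarily large factor. A warm start crosses this range at constant cost in $\Psi$.

\begin{lemma}\label{lem:warm}
The initial configuration has $\Gamma=D$, all $h_i\le\frac12$, and $\Psi\le2n\ln(8nH)+2$. A warm start from a configuration with all $h_i\le3$ produces a configuration with
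\[
\Gamma'\le(n+1)D,\qquad \Psi'\le\Psi+6,\qquad h_i'\le3\ \text{ for all }i .
\]
\end{lemma}

\begin{proof}
For the initial configuration, Eqs.~\eqref{eq:seed} and~\eqref{eq:psi} give $h_i\le\frac12$ and $\Psi=2n\ln(4D/\beta)+\ln4+R$. Here $4D/\beta=8nH$ and $R\le\delta/4$.

Consider a warm start, and put $\theta=\Gamma/(nD)$. The bound on $h_i'$ follows from Eq.~\eqref{eq:mix}. Since $\lambda'\ge\lambda$ and $\lambda'\ge\one^\top W$,
\begin{equation}
\Gamma'\le\frac{\Gamma+\theta D}{1+\theta}=\frac{(1+1/n)\,\Gamma}{1+\theta}\le(n+1)D. \label{eq:warmgap}
\end{equation}
By Cauchy--Schwarz, $1=(b_0^\top\widehat Y)^2\le h_0\,\widehat Y^\top M^{-1}\widehat Y\le3\,\widehat Y^\top M^{-1}\widehat Y$. The matrix determinant lemma gives
\[
\det\big(M+\theta^2E(Y,\beta)\big)\ge\det\big(M+\tfrac14\theta^2\widehat Y\widehat Y^\top\big)\ge(1+\theta^2/12)\det M .
\]
Normalization divides this determinant by $(1+\theta)^{2n+2}$. From Eqs.~\eqref{eq:mix}, \eqref{eq:psi} and~\eqref{eq:warmgap} we obtain
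\[
\Psi'-\Psi\le2n\ln\Big(1+\frac1n\Big)+\ln\frac{(1+\theta)^2}{1+\theta^2/12}+\frac\delta4
\le2+\ln13+\frac\delta4\le6 ,
\]
where we used $(1+\theta)^2\le13(1+\theta^2/12)$.
\end{proof}

\begin{theorem}\label{thm:main}
With refinement by ellipsoid steps, Algorithm~\ref{alg:pool} is deterministic and finds an optimal policy in
\[
\cO\Big(n\,\log\frac{2m}n\,\log(2m)\,\log\frac{2n}{1-\gamma}\Big)
\]
ellipsoid steps, each of which takes $\cO(mn\log2mH)$ operations. The total number of operations is $\cO\big(mn^2\log^2(2m)\log^2(2mH)\big)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:step} and~\ref{lem:warm}, the bound $h_i\le3$ holds throughout, so both lemmas apply at every stage.

Consider one call to \textsc{Refine}. Before its first step, $\Gamma\le(n+1)D\le20n^2H^2\eps$. A step is taken only if $\Gamma>\eps$, so $\Gamma>\eps/2$ after every step. Since $\Psi=\Phi-3\ln\Gamma$, the change in $\Psi$ over the first $k$ steps of the call is at most
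\[
3\ln(40n^2H^2)-k\delta/2 .
\]
Now stop the run after any number $N$ of steps in total. By Theorem~\ref{thm:pool}, at most $nL+1$ calls have begun. Summing over these calls and using Lemmas~\ref{lem:lower} and~\ref{lem:warm}, we get
\[
-2n\ln H\le\Psi\le2n\ln(8nH)+2+(nL+1)\big(6+3\ln(40n^2H^2)\big)-N\delta/2 .
\]
Hence $N=\cO(p\,nL\log2nH)$, which is the stated bound. In particular, every call terminates, and the output is optimal by Theorem~\ref{thm:pool}.

It remains to bound the cost of a step. Besides $(y,M,\lambda)$ we store the $m+1$ numbers $b_i^\top Mb_i$. The initial matrix $M$ is a rank-one matrix plus a diagonal one. Every later change either rescales $M$ or adds a rank-one matrix and possibly a diagonal one. The stored numbers can therefore be initialized and updated in $\cO(mn)$ operations. The powers $h_i^{p-1}$ and $h_i^p$ cost $\cO(mp)$ per step. A test, an application of $F$, and the computation of $G$ each take $\cO(mn+n^2)=\cO(mn)$ operations. By Lemma~\ref{lem:step}, a step costs $\cO(mn\log2mH)$. Norms are compared through their squares and the potentials are never evaluated, so only rational operations occur. A warm start costs $\cO(mn)$. Adding the $\cO(mn^2L)$ operations of Theorem~\ref{thm:pool} gives the total.
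\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work}

We reduced both factors in the $\cO(mH\log2H)$ iteration bound of geometric policy iteration, without using randomness. A balanced pool of policies replaces $m$ by $n(1+\ln(m/n))$ and leaves the sweeps of GPI unchanged. Guiding the pool by an ellipsoid that persists across phases also makes the dependence on the horizon polylogarithmic. With a bounded number of actions per state, an optimal policy then costs, up to logarithmic factors, as much as evaluating one policy by Gaussian elimination.

Several questions remain. Our bounds count arithmetic operations, and we have not analyzed the precision that the ellipsoid steps require. The constants are not optimized and we have run no experiments, so we make no claim about practical speed. It would be interesting to remove the second factor $\log 2H$ from the operation count, which comes from the inner loop of Algorithm~\ref{alg:step}. Another natural direction is turn-based stochastic games, where the convex feasible region on which the ellipsoid steps rely is no longer available.

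\end{document}
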